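# The Price of Algebraic Dimension in Noisy Polynomial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Without noise, a polynomial reward from an $m$-dimensional algebraic family can be identified from $O(m)$ random actions. With unit noise, the known bounds for a general family of degree $p$ in $d$ variables are of order $d^p\min\{m,d\}/\varepsilon^2$. Better bounds have relied on special structure, such as an orthogonal decomposition.

We show that no such structure is needed. For every algebraic family whose dimension and log-degree sum to at most $m$, and every noise level $\sigma$, an adaptive algorithm recovers the reward uniformly on the unit ball to accuracy $\varepsilon$ from
$$\widetilde O\big(m+\sigma^2d^p\,m^{1/p}/\varepsilon^2\big)$$
actions. This covers polynomial networks of bounded depth with arbitrary weights, and gives guarantees for regret and for reinforcement learning with a simulator.

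The $p$-th root is unavoidable. For $p\ge3$ and $d\lesssim m\le d^{p-1}$, some families require $\widetilde\Omega(\sigma^2d^p(m/d)^{1/p}/\varepsilon^2)$ actions just to find an $\varepsilon$-optimal action. Our results are statistical, and the algorithm is not computationally efficient.

## 1 Introduction

In a stochastic bandit problem, a learner chooses actions and observes noisy values of an unknown reward function. Polynomial rewards are a basic model beyond the linear case. They include phase retrieval, low-rank tensors, and neural networks with polynomial activations. A family of such rewards has two natural dimensions. Its linear span can have dimension of order $d^p$, while the number $m$ of its parameters is usually much smaller.

Huang, Huang, Kakade, Lee, Lei, Wang and Yang [1] showed that both matter. Without noise, about $2m$ random actions determine the reward. With noise, order $d^p$ actions are needed even for a single monomial. Optimistic algorithms are guaranteed only the product $d^pm$.

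For orthogonally decomposable tensors, [1] saves a factor $d$ from this product using a noisy power method. That work leaves open how to improve on eluder-dimension bounds for general polynomial families, and identifies the stability of algebraic varieties under noise as the obstacle. A general family has no decomposition to recover, and its members can have many spurious local maxima. This leads to our question:

> *When only the size of an algebraic family of rewards is bounded, how many noisy observations are needed to learn and optimize its members?*

**Contributions.**

1. We prove that $\widetilde O(m+\sigma^2d^pm^{1/p}/\varepsilon^2)$ adaptive actions recover any member of any family of algebraic size $m$ in the supremum norm (Theorem 3.1). There is no rank, orthogonality, eigengap or symmetry assumption. As $\sigma\to0$, the bound becomes $\widetilde O(m)$.
2. We deduce gap-free regret of order $T^{2/3}$, regret of order $\sqrt T$ under quadratic growth, and a sample bound for every Bellman complete algebraic family (Corollaries 3.2 and 3.3).
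3. We prove a lower bound that grows with the same power $m^{1/p}$ (Theorem 3.6). For $p\ge3$ and $d\lesssim m\le d^{p-1}$, the two bounds determine the worst-case sample complexity within a factor $\widetilde O(d^{1/p})$. We do not close this remaining factor.

### 1.1 Related Work

**General complexity measures.** Bounds based on the eluder dimension [2] or the decision-estimation coefficient [3] multiply a cost of exploration by a log-covering number. Here these factors are $d^p$ and $m$. Optimal design [4] replaces the second factor by $d$. Maiti, Xu and Jamieson [5] study when adaptivity improves on fixed designs in linear bandits. Dong and Ma [6] study uniform recovery from passive samples.

**Structured polynomial bandits.** Sharp dependence on $d$ is known for orthogonal tensors [1], phase retrieval [7], and ridge functions with a known link [8]. The results of [7, 8] show that adaptivity is essential already at rank one. For these special classes, at small rank, their bounds are better than our general one. Adversarial quadratic rewards are treated in [9].

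**Structured matrix learning.** The closest earlier result is due to Amsel et al. [10]. They learn a matrix from a finite family $\mathcal C$ with roughly $\sqrt{\log|\mathcal C|}$ matrix-vector products, by querying both sides of the matrix. We share the idea of using one side to decide how to measure the other. Our setting has scalar noisy feedback and tensors of arbitrary order.

**Tools.** We use the halving algorithm [11], multiplicative weights as in multi-distribution learning [12], and the Gaussian range finder [13]. Our entropy estimate is a dual Sudakov argument of the kind used by Latała [14]. Our uniform bound uses PAC-Bayesian smoothing [15].

**Spiked models.** The hard instance is based on the spiked tensor model [16]. Adaptive query lower bounds are known for spiked matrices [17], whose truncation idea we borrow, and for order-three tensors [18]. Shrinking the prior to a small family is a form of soft covering [19].

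## 2 Preliminaries

### 2.1 Setup: Algebraic Families of Polynomial Rewards

The action set is $\mathcal A=\{a\in\mathbb R^d:\|a\|\le1\}$, with $d\ge2$. Playing $a_t$ returns $f(a_t)+\eta_t$, where $\eta_t$ is conditionally centered and $\sigma$-sub-Gaussian. The reward $f$ belongs to a known family $\mathcal F$ of polynomials of degree at most $p$, each satisfying $\|f\|_\infty:=\max_{\mathcal A}|f|\le1$. We write $f^*=\max_{\mathcal A}f$ and
$$\mathfrak R(T)=\mathbb E\sum_{t\le T}\big(f^*-f(a_t)\big).$$

The degree $p$ is fixed. Constants $c,C$ depend only on $p$. The symbols $\widetilde O,\widetilde\Omega$ hide such constants and powers of logarithms of the parameters.

**Definition 2.1 (Algebraic size).** For $m\ge1$, the family $\mathcal F$ has *size at most $m$* if its coefficient vectors lie on a complex affine variety $\mathcal V$ with $\dim\mathcal V+\log\deg\mathcal V\le m$. The degree of a reducible variety is the sum of the degrees of its components.

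**Example 2.2.** Suppose the coefficients of $f$ are polynomials of degree at most $\ell$ in $N$ parameters. By Bézout's theorem, the size is at most $N(1+\log\ell)$. So a polynomial network with $N$ weights, bounded depth and bounded activation degree has size $O(N)$. The weights may be shared, unbounded or badly conditioned.

For a $p$-linear form $F$, let $\|F\|_{\rm F}$ be its Frobenius norm, and let $\|F\|_{\rm inj}$ be its maximum absolute value on unit vectors. Each polynomial $f$ has a unique symmetric form $F_f$ on $\mathbb R^{d+1}$ with $f(a)=F_f(\tilde a,\dots,\tilde a)$, where $\tilde a=(1,a)$.

**Lemma 2.3.**

(a) For vectors $x_1,\dots,x_p$ of norm at most one, $F_f(x_1,\dots,x_p)$ is a linear combination of at most $C$ values of $f$ on $\mathcal A$. The coefficients are bounded by $C$. The points and coefficients depend only on the $x_j$.

(b) We have $\|F_f\|_{\rm inj}\le C\|f\|_\infty$. Both $\|f\|_\infty$ and the Lipschitz constant of $f$ on $\mathcal A$ are at most $C\|F_f\|_{\rm inj}$.

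(c) If $\mathcal F$ has size at most $m$ and $0<\beta<1$, then $\{F_f:f\in\mathcal F\}$ contains a Frobenius $\beta$-net of log-cardinality at most $Cm\log(d/\beta)$.

The proof is in Appendix A. Part (c) is the only property of the family that our upper bound uses.

### 2.2 Warm-up: What Existing Algorithms Give

Take $\sigma=1$. The eluder dimension of $\mathcal F$ is $\widetilde O(d^p)$. By [2] and Lemma 2.3(c), optimism finds an $\varepsilon$-optimal action with $\widetilde O(d^pm/\varepsilon^2)$ samples.

Alternatively, one can ignore the family and run least squares on an optimal design [4]. A union bound over a net of $\mathcal A$ then gives $\widetilde O(d^{p+1}/\varepsilon^2)$. Once $m\ge d$, these bounds gain nothing from knowing the family.

## 3 Main Results

| Family | Size | Baselines of Section 2.2 | Theorem 3.1 |
|---|---|---|---|
| Arbitrary | $m$ | $d^p\min\{m,d\}$ | $d^pm^{1/p}$ |
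| Two layers, width $r$, arbitrary weights | $dr$ | $d^{p+1}$ | $d^p(dr)^{1/p}$ |
| $g(Ua)$, with polynomial $g$ and $U\in\mathbb R^{r\times d}$ unknown | $dr+r^p$ | $d^{p+1}$ | $d^p\big((dr)^{1/p}+r\big)$ |

*Table 1. Sample complexities for $\sigma=1$, omitting logarithms and the factor $\varepsilon^{-2}$. The lower bound for the first row is $d^p(m/d)^{1/p}$.*

### 3.1 Stochastic Reward from an Arbitrary Algebraic Family

**Theorem 3.1 (Stable recovery).** Let $\mathcal F$ have size at most $m$, let $\sigma\ge0$, and let $\varepsilon,\delta\in(0,1/2]$. There is an adaptive algorithm that takes
$$\widetilde O\left(m+\frac{\sigma^2d^p\,m^{1/p}}{\varepsilon^2}\right)$$
actions and returns $\hat f\in\mathcal F$. For every $f\in\mathcal F$, it satisfies $\|\hat f-f\|_\infty\le\varepsilon$ with probability at least $1-\delta$.

For $p\ge2$, this improves polynomially on both baselines whenever $m=d^\mu$ with $0<\mu<p$. It also shows that $\widetilde O(m)$ actions suffice for all noise levels up to $\varepsilon\,m^{(p-1)/(2p)}d^{-p/2}$.

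**Corollary 3.2 (Regret).** Explore-then-commit achieves
$$\mathfrak R(T)\le\widetilde O\big(m+(\sigma^2d^pm^{1/p})^{1/3}T^{2/3}\big).$$
Suppose also that $f^*-f(a)\ge\alpha\operatorname{dist}(a,\arg\max f)^2$ on $\mathcal A$, for a known $\alpha\in(0,1]$. Then it achieves
$$\mathfrak R(T)\le\widetilde O\Big(m+\sigma\sqrt{d^pm^{1/p}T/\alpha}\Big).$$

All proofs for this subsection are in Appendix B.

#### 3.1.1 RL with a Simulator

Consider an MDP with horizon $H$, rewards in $[-1,1]$, and a known feature map $\phi$ from state-action pairs onto $\mathcal A$. A simulator can be queried at any pair. Let $\mathcal F_1,\dots,\mathcal F_H$ have size at most $m$, and let $\mathcal F_{H+1}=\{0\}$. Assume Bellman completeness: the Bellman operator $\mathcal T_h$ maps $\mathcal F_{h+1}\circ\phi$ into $\mathcal F_h\circ\phi$.

**Corollary 3.3.** With probability at least $1-\delta$, an $\varepsilon$-optimal policy can be learned from $\widetilde O(H^3d^pm^{1/p}/\varepsilon^2)$ simulator calls.

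#### 3.1.2 Algorithm and Proof Sketch of Theorem 3.1

Lemma 2.3 reduces the problem to learning a multilinear form $F$ from a finite family $\mathcal C$ with $\log_2|\mathcal C|\le M$. In this reduced problem we write $d$ for the dimension of a slot.

A $p$-linear form has *type $(q,k)$* if it has $q$ *long* slots of dimension $d$ and $p-q$ *short* slots of dimension at most $k$. We index the long slots by $[q]$. To *sketch* a long slot by a matrix $X$ is to replace its argument by $X^\top\zeta$, which makes it a short slot. The sketched form is denoted $F^X$. It belongs to the sketched family, which also has at most $2^M$ members.

An *evaluation* returns the value of $F$ at a chosen point, plus conditionally centered $1$-sub-Gaussian noise. Arguments of short slots always have norm at most one.

For $I\subseteq[q]$, let $F(a_I;\xi)$ be the tensor that remains after inserting $(a_j)_{j\in I}$ into the long slots $I$ and the tuple $\xi$ into the short slots. Define
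$$\|F\|_{I,k}=\sup\big\{\|F(a_I;\xi)\|_{\rm F}:\ \|a_j\|\le\sqrt k,\ \|\xi_j\|\le1\big\}.$$

Let $\mathcal Z$ be a product of $1/(2p)$-nets of the unit balls of the short slots. If there are no short slots, $\mathcal Z$ consists of the empty tuple. We can take $\log|\mathcal Z|\le Ck$. Changing one argument at a time shows that every multilinear map $\Phi$ on the short slots satisfies
$$\sup_\xi\|\Phi(\xi)\|\le2\max_{\xi\in\mathcal Z}\|\Phi(\xi)\|.\tag{1}$$

The first procedure learns $F(\cdot\,;\xi)$ in Frobenius norm for all $\xi$ at once. Below, $g$ is a fresh tuple of $q$ independent standard Gaussian vectors. The parameters of both procedures are fixed in Appendix B.

**Algorithm 1 (Train and audit).** Start with $V=\mathcal C$ and weights $w(\xi)=1$ on $\mathcal Z$. Let $h$ always denote a pointwise median of the current set $V$. For $i=1,\dots,R$:

1. *Train.* Draw $\xi\propto w$ and $g$, and obtain an evaluation $y$ of $F(g;\xi)$. If $|y-h(g;\xi)|>\theta$, delete every $G\in V$ with $|G(g;\xi)-y|>\theta$. Repeat until $s$ consecutive draws cause no deletion. Set $h_i=h$.
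2. *Audit.* Draw $g_i$. Evaluate $F(g_i;\cdot)$ at all tuples of basis vectors, and extend the answers to a multilinear function $y_i(\xi)$.
3. *Reweight.* Double $w(\xi)$ whenever $|y_i(\xi)-h_i(g_i;\xi)|>3\theta$.

Return any $G\in\mathcal C$ satisfying
$$\frac1R\sum_{i=1}^R\Pr_g\big(|G(g;\xi)-h_i(g;\xi)|>4\theta\big)\le9\gamma\qquad\text{for all }\xi\in\mathcal Z.\tag{2}$$

**Lemma 3.4.** Let $F\in\mathcal C$ have type $(q,k)$, with $q\ge1$ and $k\ge\log(1/\delta)$. Algorithm 1 uses $\widetilde O(M+k^p)$ evaluations. With probability at least $1-4\delta$, its output $G$ satisfies $\|F-G\|_{\emptyset,k}=\widetilde O(1)$.

The second procedure turns accuracy on random subspaces into accuracy everywhere.

**Algorithm 2 (List and match).** Obtain an estimate $F_1$ from Algorithm 1. Process the nonempty sets $A\subsetneq[q]$ in order of increasing size:

1. *List.* Sketch the slots in $A$ by independent Gaussian $k'\times d$ matrices $X=(X_j)_{j\in A}$. Run Algorithm 1 on $F^X$, obtaining $G_1$. For each $\xi\in\mathcal Z$, choose a smallest $\rho$-net $\mathcal L_\xi$ of
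$$\{(G_1-F_1^X)(\cdot\,;\zeta,\xi):\|\zeta_j\|\le1\}.$$
2. *Recurse.* Sketch one slot $i\in[q]\setminus A$ of $F$ by a fresh Gaussian $k''\times d$ matrix $Y$. Run Algorithm 2 on $F^Y$, obtaining $G_2$.
3. *Match.* For $a=(a_j)_{j\in A}$ with $\|a_j\|\le\sqrt k$, insert $a$ and $\xi$ into $G_2-F_1^Y$. Call the remaining tensor $S_\xi(a)$; its slot $i$ is still open. With $Y$ acting on slot $i$, put
$$P_\xi(a)=\arg\min_{v\in\mathcal L_\xi}\|Yv-S_\xi(a)\|_{\rm F}.$$
4. *Update.* Replace $F_1$ by any $F_2\in\mathcal C$ such that $\|F_2-F_1\|_{I,k}\le\rho$ for all previously processed $I$, including $\emptyset$, and $\|(F_2-F_1)(a;\xi)-P_\xi(a)\|_{\rm F}\le r''$ for all such $a$ and all $\xi\in\mathcal Z$.

Return $F_1$. Either procedure stops with an arbitrary output if a step is infeasible.

**Proposition 3.5.** Under the assumptions of Lemma 3.4, Algorithm 2 uses $\widetilde O(M+k^p)$ evaluations. With probability at least $1-C\delta$, its output $\hat F$ satisfies
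$$\|F-\hat F\|_{I,k}=\widetilde O(1)\qquad\text{for every }I\subsetneq[q],$$
and every vector inserted into $F$ during an evaluation has norm $\widetilde O(\sqrt{d+k})$.

**Proof sketch.** Suppose the error $F-F_1$ is controlled on all proper subsets of $A$. Although $a$ ranges over $d|A|$ dimensions, the tensors $(F-F_1)(a;\xi)$ then take only $e^{O(k)}$ distinguishable values. A sketch of dimension $O(k)$ in the slots $A$ exhibits all these values, but does not say which one belongs to which $a$. A sketch in a different slot supplies that correspondence.

**Where the root comes from.** For $q=p$ and $|I|=p-1$, the controlled norm equals $k^{(p-1)/2}\|F-\hat F\|_{\rm inj}$. Each evaluation may therefore have noise variance about $\varepsilon^2k^{p-1}$. Its arguments have length about $\sqrt d$, so it costs about $1+\sigma^2d^p/(\varepsilon^2k^{p-1})$ actions. There are about $m+k^p$ evaluations, and we choose $k\approx m^{1/p}$.

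### 3.2 Lower Bound

Theorem 3.1 suggests asking whether adaptivity can make the two dimensions contribute additively. It cannot.

**Theorem 3.6.** Let $p\ge3$, $d\ge C$, $Cd\le m\le d^{p-1}$, $0<\varepsilon\le c$ and $0<\sigma\le d^p\varepsilon$. Let the noise be $N(0,\sigma^2)$. There is a family of size at most $m$ with the following property. Every algorithm that takes at most
$$\frac{c\,\sigma^2d^p\,(m/d)^{1/p}}{\varepsilon^2\log^{p-1}d}$$
actions returns, for some member of the family, an action that is not $\varepsilon$-optimal with probability at least $0.9$.

Take $\sigma=1$ and $\varepsilon=c$, and apply the theorem to an algorithm that returns a random one of its played actions. It follows that regret can remain linear for $\widetilde\Omega(d^p(m/d)^{1/p})$ rounds. By Corollary 3.2, average regret falls below any fixed constant after $\widetilde O(d^pm^{1/p})$ rounds.

The construction hides a rank-one spike under a Gaussian tensor. This tensor barely changes the reward, but it prevents the learner from acquiring a useful correlation with any single factor of the spike. We then sample a small family that reproduces the difficulty for all algorithms simultaneously. The proof is in Appendix C.

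## 4 Conclusion

Adaptive exploration reduces the multiplicative cost of algebraic dimension from $m$ to $m^{1/p}$ for every family of polynomial rewards on the ball. This answers the question in [1] of improving on eluder-dimension sample bounds for general polynomial families. The lower bound shows that a $p$-th root dependence remains.

Three questions are open. The first is the gap of $d^{1/p}$ between our bounds. The second is the best gap-free $\sqrt T$ regret for a general family. The third is efficiency. Maximizing a known cubic on the ball is already NP-hard [20], so an efficient optimization result must restrict the family or use oracles.

## References

[1] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518, 2021.

[2] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

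[3] D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487.

[4] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.

[5] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663.

[6] K. Dong, T. Ma. Toward $L_\infty$-recovery of nonlinear functions. arXiv:2305.00322.

[7] T. Lattimore, B. Hao. Bandit phase retrieval. arXiv:2106.01660.

[8] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[9] M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936.

[10] N. Amsel et al. Query efficient structured matrix learning. Preprint, 2025.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

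[12] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. NeurIPS, 2017. See also N. Haghtalab, M. Jordan, E. Zhao, On-demand sampling, NeurIPS, 2022.

[13] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[14] R. Latała. Estimates of moments and tails of Gaussian chaoses. *Annals of Probability*, 2006.

[15] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

[16] A. Montanari, E. Richard. A statistical model for tensor PCA. NeurIPS, 2014.

[17] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[18] Optimal observation time and query complexity for spherical tensor PCA. arXiv:2612.43030.

[19] A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

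[20] Y. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.

[21] E. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

## A Additional Preliminaries

We use the following standard facts. All Gaussian matrices have independent $N(0,1)$ entries.

**(F1) Gaussian concentration.** An $L$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(\Phi-\mathbb E\Phi)}\le e^{\lambda^2L^2/2}$. For a Gaussian $n\times s$ matrix with $n\ge s$, each of the bounds $\sigma_{\min}\ge\sqrt n-\sqrt s-x$ and $\sigma_{\max}\le\sqrt n+\sqrt s+x$ fails with probability at most $e^{-x^2/2}$.

**(F2) Lower tail (Laurent–Massart).** If a Gaussian matrix $Y$ with $n$ rows acts on one slot of a fixed tensor $v$, then $\|Yv\|_{\rm F}\ge\frac12\sqrt n\|v\|_{\rm F}$ with probability at least $1-e^{-n/8}$.

**(F3) Hypercontractivity.** A polynomial $Z$ of degree at most $q$ in independent standard Gaussians, or in independent uniform signs, satisfies $\|Z\|_r\le(r-1)^{q/2}\|Z\|_2$ for $r\ge2$. By Paley–Zygmund, $\Pr(Z^2\ge\frac12\mathbb EZ^2)\ge9^{-q}/4$.

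**(F4) Change of measure.** We have $\mathbb E_P\Psi\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^\Psi$. In particular, $P(E)\log(1/Q(E))\le{\rm KL}(P\|Q)+\log2$.

**(F5) Vapnik–Chervonenkis approximation.** Given a distribution and a class of sets of VC dimension $v$, some multiset of $O(v/\eta^2)$ points approximates the probability of every set in the class within $\eta$.

**(F6) Volumes of varieties [21].** Let $\mathcal V$ be an irreducible complex affine variety of dimension $j$, and let $v_j$ be the volume of the unit ball of $\mathbb C^j$. The $2j$-dimensional volume of $\mathcal V$ inside a ball of radius $r$ is at most $\deg(\mathcal V)v_jr^{2j}$. It is at least $v_jr^{2j}$ if the center lies on $\mathcal V$.

**Proof of Lemma 2.3.** Write $f=\sum_{j=0}^pf_j$ in homogeneous parts. For $\|x'\|\le1$, each $f_j(x')$ is a fixed linear combination of the values $f(ix'/p)$, $0\le i\le p$, by univariate interpolation. For $x=(x_0,x')$ we have $F_f(x,\dots,x)=\sum_jx_0^{p-j}f_j(x')$. Polarization expresses $F_f(x_1,\dots,x_p)$ through the diagonal values at the $2^p$ vectors $p^{-1}\sum_j\pm x_j$. This proves (a) and the first claim of (b). The rest of (b) follows from multilinearity and $\|\tilde a\|\le\sqrt2$.

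By (b), all the forms $F_f$ lie in a Frobenius ball of radius $r=Cd^{p/2}$. Take a $\beta$-separated set of them on one component of dimension $j$ and degree $\Delta$. The balls of radius $\beta/2$ around its points are disjoint, so (F6) bounds its cardinality by $\Delta(1+2r/\beta)^{2j}$. Sum over the components and take a maximal separated set to obtain (c). ∎

## B Omitted Proofs for Section 3.1

In this appendix, an unmarked norm of a tensor is its Frobenius norm.

### B.1 Proof of Lemma 3.4

Set
$$\gamma=\frac{9^{-p}}{100},\qquad R=\left\lceil\frac{\log(|\mathcal Z|/\delta)}{\gamma}\right\rceil,\qquad s=\left\lceil\frac{\log((R+M+1)/\delta)}{\gamma}\right\rceil.$$
Put $n=(R+M+1)s$ and $\theta=\sqrt{2\log(2n/(\gamma\delta))}$. Then $R\le Ck$. A $1$-sub-Gaussian variable exceeds $\theta$ in absolute value with probability at most $\gamma\delta/n$.

**Number of evaluations.** Since $h$ is a median, each deletion removes at least half of $V$. Thus there are at most $M+1$ deletions. Divide training into runs, each ending at a deletion or after $s$ draws. There are at most $R+M+1$ runs, so training uses at most $n$ evaluations. The audits use at most $Rk^{p-q}\le Ck^p$.

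**Training.** With probability at least $1-\delta$, every training noise has absolute value at most $\theta$. Then $F$ is never deleted, and every draw with $|F-h|>2\theta$ causes a deletion.

Call $h$ *good* if $\Pr_{\xi\propto w,\,g}(|F-h|>2\theta)\le\gamma$. A run that starts with a bad $h$ avoids such draws $s$ times with probability at most $e^{-\gamma s}$. By a union bound over runs, with probability at least $1-2\delta$, the form $F$ survives and every $h_i$ is good.

**Audits.** Let $\chi_i(\xi)$ indicate that $w(\xi)$ is doubled in round $i$. Let $\pi_i(\xi)$ be its conditional mean just before the audit.

For fixed $\xi$, the error $y_i(\xi)-F(g_i;\xi)$ is a combination of evaluation noises whose squared coefficients sum to at most one. It is therefore conditionally $1$-sub-Gaussian. Hence
$$\Pr_g(|F-h_i|>4\theta)-\gamma\ \le\ \pi_i(\xi)\ \le\ \Pr_g(|F-h_i|>2\theta)+\gamma,\tag{3}$$
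where the functions are evaluated at $(g;\xi)$.

When $h_i$ is good, (3) shows that the total weight grows in expectation by a factor at most $1+2\gamma$. So $e^{-2\gamma i}\sum_\xi w(\xi)$, set to zero from the first bad round onward, is a supermartingale. By Markov's inequality, outside a further event of probability $\delta$,
$$2^{\sum_i\chi_i(\xi)}\le\frac{|\mathcal Z|}{\delta}e^{2\gamma R}\le e^{3\gamma R}\qquad\text{for all }\xi\in\mathcal Z.$$

The conditional mean of $2^{-\chi_i(\xi)}$ is at most $e^{-\pi_i(\xi)/2}$. By Markov's inequality and a union bound, outside one more event of probability $\delta$,
$$2^{-\sum_i\chi_i(\xi)}\,e^{\sum_i\pi_i(\xi)/2}\le\frac{|\mathcal Z|}{\delta}\le e^{\gamma R}\qquad\text{for all }\xi\in\mathcal Z.$$
Multiplying the two bounds gives $\sum_i\pi_i(\xi)\le8\gamma R$. By (3), $F$ satisfies (2).

**The output.** If $G$ also satisfies (2), then for every $\xi\in\mathcal Z$,
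$$\Pr_g\big(|(F-G)(g;\xi)|>8\theta\big)\le18\gamma<9^{-p}/4.$$
The second moment of $(F-G)(g;\xi)$ is $\|(F-G)(\cdot\,;\xi)\|^2$. By (F3), this norm is at most $12\theta$. By (1), $\|F-G\|_{\emptyset,k}\le24\theta$. ∎

### B.2 Technical Details for Sketching

**Lemma B.1.** Let $L$ be a linear map from $\mathbb R^d$ to a Euclidean space. Let $\|a\|\le\sqrt k$, and let $X$ be a Gaussian $k'\times d$ matrix with $k'\ge16k$. With probability at least $1-2e^{-k'/32}$, some $\zeta$ with $\|\zeta\|\le1$ satisfies
$$\|L(X^\top\zeta-a)\|\le4\|L\|_{\rm F}.$$

*Proof.* Let $U$ be spanned by the top $s=\min\{d,\lfloor k'/16\rfloor\}$ right singular vectors of $L$. Put $L_\perp=LP_{U^\perp}$, where $P_{U^\perp}$ is the orthogonal projection. Then $\|L_\perp\|_{\rm op}\le4\|L\|_{\rm F}/\sqrt{k'}$.

By (F1), except with probability $e^{-k'/32}$, the restriction of $X$ to $U$ has smallest singular value at least $\sqrt{k'}/2$. The minimum-norm solution of $P_UX^\top\zeta=P_Ua$ then has $\|\zeta\|\le2\sqrt{k/k'}\le1$. Moreover,
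$$L(X^\top\zeta-a)=L_\perp X^\top\zeta-L_\perp a.$$
The second term has norm at most $\|L\|_{\rm F}$. The vector $\zeta$ is independent of the restriction of $X$ to $U^\perp$. So by (F1), except with probability $e^{-k'/32}$, the first term has norm at most $\|L\|_{\rm F}+\|L_\perp\|_{\rm op}\sqrt{k'}/4\le2\|L\|_{\rm F}$. ∎

**Lemma B.2.** Let $\Delta$ be a $q$-linear form on $\mathbb R^d$, let $\emptyset\ne A\subsetneq[q]$, and let $\mathcal B=\{(a_j)_{j\in A}:\|a_j\|\le\sqrt k\}$. Suppose that
$$\|\Delta(a_I)\|\le\rho\qquad\text{for all }a\in\mathcal B\text{ and }I\subsetneq A.$$
Put $r=2^{p/2}\rho$.

(i) The set $\Delta(\mathcal B)$ contains a $4r$-net with at most $2e^{pk}$ points.

(ii) Let $X_j$, $j\in A$, be independent Gaussian $k'\times d$ matrices with $k'\ge16k$. With probability at least $1-4pe^{pk-k'/32}$, every $a\in\mathcal B$ admits vectors $\|\zeta_j\|\le1$ with
$$\big\|\Delta\big((X_j^\top\zeta_j)_{j\in A}\big)-\Delta(a)\big\|\le(4+5^p)r.$$

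(iii) Let $\mathcal L$ be a fixed finite set of tensors and let $r'\ge r$. Let $Y$ be a Gaussian matrix with $k''\ge pk$ rows, acting on a slot outside $A$. With probability at least $1-|\mathcal L|e^{-k''}$, for all $a\in\mathcal B$ and $v\in\mathcal L$,
$$\|\Delta(a)-v\|\le r'\quad\Longrightarrow\quad\|Y(\Delta(a)-v)\|\le4\sqrt{k''}\,r'.$$

*Proof.* Let $N_a$ be the Gaussian law on $(\mathbb R^d)^A$ with mean $a$ and identity covariance. For $b\sim N_a$, expand $\Delta(b)$ multilinearly around $a$. The terms are orthogonal, so
$$\mathbb E\Delta(b)=\Delta(a),\qquad\mathbb E\|\Delta(b)-\Delta(a)\|^2=\sum_{I\subsetneq A}\|\Delta(a_I)\|^2\le r^2.\tag{4}$$

*(i)* The set $E_a=\{b:\|\Delta(b)-\Delta(a)\|\le2r\}$ has $N_a(E_a)\ge3/4$. Cauchy–Schwarz gives $N_a(E_a)^2\le N_0(E_a)e^{\|a\|^2}$. Hence $N_0(E_a)\ge\frac12e^{-pk}$. Values $\Delta(a)$ that are more than $4r$ apart have disjoint sets $E_a$. A maximal family of such values is the required net.

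*(ii)* Fix $a\in\mathcal B$. We replace its entries one at a time by vectors $X_j^\top\zeta_j$. For the current tuple $b$, define
$$\beta(b)^2=\sum_{I\subsetneq A}\|\Delta(b_I)\|^2.$$
Initially $\beta(a)\le r$. To replace entry $j$, consider the linear map
$$L(x)=\big(\Delta(b_I,x)\big)_{I\subseteq A\setminus\{j\}},$$
where $x$ goes into slot $j$. It is independent of $X_j$, and
$$\|L\|_{\rm F}^2=\sum_{I\subseteq A\setminus\{j\}}\|\Delta(b_I)\|^2\le\beta(b)^2.$$

Lemma B.1 gives a replacement that changes $L(b_j)$ by at most $4\beta(b)$. Thus $\Delta(b)$ moves by at most $4\beta(b)$, and $\beta$ grows by a factor at most five. The total movement over all slots is at most $5^pr$, with failure probability at most $2pe^{-k'/32}$. Apply this to one preimage of each point of the net in (i), and take a union bound.

*(iii)* Put $\lambda=\sqrt{k''}/r'$. For a fixed tensor $z$, the function $Y\mapsto\|Yz\|$ is $\|z\|$-Lipschitz and has mean at most $\sqrt{k''}\|z\|$. By (F1),
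$$\Psi(z)=\lambda\|Yz\|-\lambda\sqrt{k''}\|z\|-\tfrac12\lambda^2\|z\|^2$$
satisfies $\mathbb E_Ye^{\Psi(z)}\le1$. By Markov's inequality, with the stated probability,
$$\mathbb E_{b\sim N_0}e^{\Psi(\Delta(b)-v)}\le e^{k''}\qquad\text{for all }v\in\mathcal L.$$

We have ${\rm KL}(N_a\|N_0)\le pk/2$. On this event, (F4) therefore gives $\mathbb E_{b\sim N_a}\Psi(\Delta(b)-v)\le3k''/2$ for all $a\in\mathcal B$ and $v\in\mathcal L$. If $\|\Delta(a)-v\|\le r'$, then (4) gives $\mathbb E_{N_a}\|\Delta(b)-v\|^2\le2r'^2$. By Jensen's inequality,
$$\|Y(\Delta(a)-v)\|\le\mathbb E_{N_a}\|Y(\Delta(b)-v)\|\le\sqrt{2k''}\,r'+\lambda r'^2+\frac{3k''}{2\lambda}\le4\sqrt{k''}\,r'.\qquad∎$$

### B.3 Proof of Proposition 3.5

We use induction on $q$. The case $q=1$ is Lemma 3.4.

Let $q\ge2$, and suppose that Algorithm 2 is about to process $A$. Assume that
$$\|F-F_1\|_{I,k}\le\rho\qquad\text{for all previously processed }I,\tag{5}$$
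where $1\le\rho=\widetilde O(1)$ is a known bound. Lemma 3.4 gives (5) initially. The processed sets include all proper subsets of $A$. So Lemma B.2 applies to $\Delta_\xi=(F-F_1)(\cdot\,;\xi)$ for each $\xi\in\mathcal Z$.

**The lists cover every value.** Choose $k'=Ck$ large enough that Lemma B.2(ii) holds for all $\xi\in\mathcal Z$ with probability at least $1-\delta$. This is possible because $\log(|\mathcal Z|/\delta)\le Ck$.

The form $F^X$ has type $(q-|A|,k')$. By Lemma 3.4, with probability at least $1-4\delta$, we have $\|F^X-G_1\|_{\emptyset,k'}\le\rho_1$ for a known $\rho_1=\widetilde O(1)$. Consequently,
$$\operatorname{dist}(\Delta_\xi(a),\mathcal L_\xi)\le r':=(4+5^p)r+\rho_1+\rho\qquad\text{for all }a\in\mathcal B,\ \xi\in\mathcal Z.\tag{6}$$

**The lists are short.** By (F1), with probability at least $1-\delta$, every $\|X_j\|_{\rm op}$ is at most $W_0=\sqrt d+2\sqrt{k'}$. The multilinear map $\zeta\mapsto(G_1-F_1^X)(\cdot\,;\zeta,\xi)$ then has norm at most $\rho_1+\rho W_0^p$. Discretizing its at most $pk'$ real arguments gives
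$$\log|\mathcal L_\xi|\le pk'\log\big(3p(\rho_1+W_0^p)\big)=\widetilde O(k).$$
We can therefore fix $k''=\widetilde O(k)$ with $k''\ge pk$ and $\sum_\xi|\mathcal L_\xi|^2e^{-k''/8}\le\delta$.

The matrix $Y$ is drawn after $F_1$ and the lists are fixed. With probability at least $1-2\delta$, Lemma B.2(iii) holds for every pair $(\Delta_\xi,\mathcal L_\xi)$, and (F2) gives
$$\|Y(v-v')\|\ge\tfrac12\sqrt{k''}\|v-v'\|\qquad\text{for all }\xi\in\mathcal Z\text{ and }v,v'\in\mathcal L_\xi.\tag{7}$$

**The recursive estimate.** The form $F^Y$ has type $(q-1,k'')$. By induction, with probability at least $1-C\delta$, we have $\|F^Y-G_2\|_{I,k''}\le\rho_2=\widetilde O(1)$ for all $I\subsetneq[q]\setminus\{i\}$. We claim that
$$\|S_\xi(a)-Y\Delta_\xi(a)\|\le\sqrt{k''}\,\rho_2\qquad\text{for all }a\in\mathcal B,\ \xi\in\mathcal Z.\tag{8}$$

If $A\ne[q]\setminus\{i\}$, apply the inductive bound with $I=A$ at each of the $k''$ basis vectors of slot $i$, and sum the squares.

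If $A=[q]\setminus\{i\}$, the left side of (8) is the norm of a vector in slot $i$. Insert a unit vector attaining this norm, and pick $j\in A$. The inductive bound with $I=A\setminus\{j\}$ shows that the result is at most $\|a_j\|\rho_2\le\sqrt{k''}\rho_2$. This proves (8).

**Matching.** Fix $a$ and $\xi$, and let $v\in\mathcal L_\xi$ be given by (6). Lemma B.2(iii) and (8) imply
$$\|Yv-S_\xi(a)\|\le\sqrt{k''}(4r'+\rho_2).$$
The minimizer $P_\xi(a)$ satisfies the same bound. By (7), $\|P_\xi(a)-v\|\le16r'+4\rho_2$. Thus
$$\|P_\xi(a)-\Delta_\xi(a)\|\le r'':=17r'+4\rho_2.$$

It follows that $F$ is feasible in the update step. Every feasible $F_2$ has $\|F-F_2\|_{I,k}\le2\rho$ for the earlier sets $I$. By (1), it also has $\|F-F_2\|_{A,k}\le4r''$. So (5) now holds with $A$ included and with $\rho$ replaced by $4r''=\widetilde O(1)$.

**Totals.** The recursion has depth at most $p$, and each call processes at most $2^p$ sets. There are therefore $O(1)$ calls to Algorithm 1, each with short dimension $\widetilde O(k)$. This gives the evaluation count and the failure probability.

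Each vector inserted into a long slot of $F$ is either a standard Gaussian or of the form $X^\top\zeta$, where $\|\zeta\|\le1$ and $X$ is Gaussian with $\widetilde O(k)$ rows. The norm bound follows from (F1) and a union bound. ∎

### B.4 Proof of Theorem 3.1

The space of all polynomials has size at most $(d+1)^p$, so we may assume $m\le(d+1)^p$. Set
$$k=\lceil m^{1/p}+\log(1/\delta)\rceil=\widetilde O(d),\qquad\beta=c(\varepsilon\delta/d)^C.$$
Take the $\beta$-net of Lemma 2.3(c). Its log-cardinality is $M=\widetilde O(m)$. Let $F_{f_0}$ be the net point nearest to $F_f$.

Proposition 3.5, in dimension $d+1$, gives an accuracy $\rho=\widetilde O(1)$, an evaluation count $n=\widetilde O(m)$, and a norm bound $W=\widetilde O(\sqrt d)$. Put
$$\lambda=C\rho\,k^{-(p-1)/2}/\varepsilon.$$
Run Algorithm 2 with $q=p$, taking $\mathcal C$ to be the net multiplied by $\lambda$. Stop if a requested vector has norm greater than $W$.

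To answer an evaluation, normalize its arguments, apply Lemma 2.3(a), and average repeated plays. With
$$C(1+\lambda^2\sigma^2W^{2p})=\widetilde O\left(1+\frac{\sigma^2d^p}{\varepsilon^2k^{p-1}}\right)$$
actions, we obtain the value of $\lambda F_f$ plus centered noise with variance proxy $1/2$. Add an independent $N(0,1/2)$ variable. Multiplying this cost by $n$ gives the claimed number of actions.

Compare this process with one in which every answer is shifted by the corresponding value of $\lambda(F_{f_0}-F_f)$. The shifted answers are valid evaluations of $\lambda F_{f_0}\in\mathcal C$. Each shift has size at most $\lambda\beta W^p$ and can be absorbed into the added Gaussian. The KL divergence between the two processes is thus at most $n\lambda^2\beta^2W^{2p}$. This is at most $\delta^2$ for our choice of $\beta$, so the total variation distance is at most $\delta$.

With probability at least $1-C\delta$, the output $\lambda F_{\hat f}$ therefore satisfies the conclusion of Proposition 3.5. Taking $|I|=p-1$ gives
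$$\lambda k^{(p-1)/2}\|F_{\hat f}-F_{f_0}\|_{\rm inj}\le\rho.$$
By Lemma 2.3(b) and the choices of $\lambda$ and $\beta$, we get $\|\hat f-f\|_\infty\le\varepsilon$. Finally, replace $\delta$ by $\delta/C$. ∎

### B.5 Proofs of Corollaries 3.2 and 3.3

**Corollary 3.2.** Put $\Gamma=\sigma^2d^pm^{1/p}$. Apply Theorem 3.1 with $\delta=1/(2T)$, and then play a maximizer $\hat a$ of $\hat f$. Exploration and the failure event together cost $\widetilde O(m+\Gamma/\varepsilon^2)$. Each later round costs at most $2\varepsilon$. The choice $\varepsilon=\max\{(\Gamma/T)^{1/3},1/T\}$ proves the first bound.

Under quadratic growth, let $a^*$ be the maximizer of $f$ nearest to $\hat a$. By Lemma 2.3(b), $f-\hat f$ is $C\varepsilon$-Lipschitz. Hence
$$f^*-f(\hat a)\le(f-\hat f)(a^*)-(f-\hat f)(\hat a)\le C\varepsilon\sqrt{(f^*-f(\hat a))/\alpha}.$$
Each later round now costs at most $C\varepsilon^2/\alpha$. Choose $\varepsilon^2=\max\{\sqrt{\alpha\Gamma/T},\alpha/T\}$.

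In either case, if the chosen $\varepsilon$ exceeds $1/2$, the claim follows from $\mathfrak R(T)\le2T$. ∎

**Corollary 3.3.** Work backward from $\hat Q_{H+1}=0$. A simulator call returns $r+\max_{a'}\hat Q_{h+1}(s',a')$, which is a bounded unbiased observation of $\mathcal T_h\hat Q_{h+1}\in\mathcal F_h\circ\phi$. Apply Theorem 3.1 with accuracy $\varepsilon/(2H)$ and failure probability $\delta/H$. Its output $\hat Q_h$ belongs to $\mathcal F_h\circ\phi$, so the procedure can continue.

Let $\hat\pi$ be the greedy policy. Backward induction shows that $\hat Q_1$ is uniformly within $\varepsilon/2$ of both $Q_1^*$ and $Q_1^{\hat\pi}$. Thus $\hat\pi$ is $\varepsilon$-optimal. Summing the costs of the $H$ stages proves the claim. ∎

## C Proof of Theorem 3.6

### C.1 The prior

Let $b=\lfloor d/p\rfloor$. For large constants $C_0,C_1$, define
$$z=\Big(\frac{m}{C_1d}\Big)^{1/p}\ge1,\qquad\Lambda=C_0\log d,\qquad K=z\Lambda,\qquad\tau=\Big(\frac b{4K}\Big)^{p-1}.$$
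Also put
$$\lambda=2p^{p/2}\varepsilon,\qquad\nu=\sigma/\lambda,\qquad n=\lfloor\nu^2K(b/\Lambda)^p\rfloor,\qquad\kappa=p^{-p/2}/8.$$
It suffices to rule out algorithms that take $n$ actions. Note that $n\le d^{3p+1}$.

Split the first $pb$ coordinates of an action $a$ into blocks $a^{(1)},\dots,a^{(p)}\in\mathbb R^b$. For a $p$-linear form $F$ on $\mathbb R^b$, write $F[a]=F(a^{(1)},\dots,a^{(p)})$. The reward is $\lambda F[a]$. After division by $\lambda$, an observation is $F[a]+N(0,\nu^2)$.

Let $\Pi$ be the law of
$$F=U+\tau^{-1/2}G,\qquad U=u_1\otimes\dots\otimes u_p.$$
Here the $u_j$ are independent and uniform on $\{\pm b^{-1/2}\}^b$, and $G$ is an independent standard Gaussian tensor.

Let $\mathcal G$ be the set of forms within injective distance $\kappa$ of some such $U$. A net argument as in (1) gives $\|G\|_{\rm inj}\le C\sqrt b$ with probability at least $0.99$. Since $z\le d^{(p-2)/p}$ and $p\ge3$,
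$$\tau/b\ge c\,d^{(p-2)/p}/\log^{p-1}d\longrightarrow\infty.$$
So $\Pi(\mathcal G)\ge0.99$ for large $d$.

Every $F\in\mathcal G$ has $\max_aF[a]\ge7\kappa$, as is seen by taking $a^{(j)}=u_j/\sqrt p$. It also satisfies $|\lambda F[a]|\le1$ when $\varepsilon\le c$. Call the output $\hat a$ a *failure* if $F\in\mathcal G$ and $F[\hat a]\le2\kappa$. In that case $\hat a$ is suboptimal by at least $5\kappa\lambda>\varepsilon$.

### C.2 Every algorithm fails under the prior

**Lemma C.1.** Under $\Pi$, every deterministic algorithm that takes $n$ actions fails with probability at least $0.98$.

*Proof.* Treat the output as an unanswered action $a_{n+1}$. Stop the interaction before answering the first action $a_t$ for which
$$|\langle u_j,a_t^{(j)}\rangle|>\sqrt{\Lambda/b}\quad\text{for some }j.\tag{9}$$
Record $t$ and the least such $j$, or record that no stop occurred. There are $J=p(n+1)+1$ possible labels. Choose $C_0$ large enough that $\log J\le\Lambda$.

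If no stop occurs, then $|U[\hat a]|\le(\Lambda/b)^{p/2}\le\kappa$. In view of the bound on $G$, it suffices to show that a stop has probability at most $0.01$.

Replace each answer by $L$ independent answers of variance $L\nu^2$, and give the algorithm their average. This does not change its behavior. We take the integer $L$ to be at least $K/\nu^2$. Index the new answers by $i$, and let $x_i$ be the tensor product of the blocks of the corresponding action. Let $\mathcal H$ consist of the label and the answers before stopping.

**Step 1: Integrate out $G$.** Define
$$B_i=\frac1{L\nu^2}\sum_{l\le i}x_lx_l^\top,\qquad\Sigma_i=(\tau I+B_i)^{-1},$$
$$s_i^2=L\nu^2+x_i^\top\Sigma_{i-1}x_i,\qquad w_i=\tau\Sigma_{i-1}x_i/s_i.$$
By Gaussian conditioning, given $u=(u_1,\dots,u_p)$ and the earlier answers, the $i$-th answer $y_i$ has law
$$N(\bar y_i+s_ih_i,\ s_i^2),\qquad h_i=\langle w_i,U\rangle.$$
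Here $\bar y_i$ depends only on the earlier answers. Put $e_i=(y_i-\bar y_i)/s_i$, and set $w_i=0$ after stopping.

The Sherman–Morrison formula gives $w_iw_i^\top=\tau^2(\Sigma_{i-1}-\Sigma_i)$. If $B$ is the final value of $B_i$, then
$$\sum_iw_iw_i^\top=\tau B(\tau I+B)^{-1}.$$
This matrix is dominated by both $\tau I$ and $B$. No answered action satisfies (9), so
$$\sum_iw_iw_i^\top\preceq\tau I,\qquad\sum_ih_i^2\le\frac n{\nu^2}\Big(\frac\Lambda b\Big)^p\le K,\qquad h_i^2\le\frac1{L\nu^2}\le\frac1K.\tag{10}$$

Define a reference law $Q$ for $(u,\mathcal H)$ as follows. Draw $u$ from its prior. Independently, draw a uniform label and generate the appropriate number of answers with $U$ replaced by zero.

Let $Z$ be the density of the true law with respect to $Q$. It equals $J\exp\big(\sum_i(h_ie_i-h_i^2/2)\big)$ when the label agrees with $u$ and the answers, and is zero otherwise. When $U=0$, the process $\exp\big(\sum_i(2h_ie_i-2h_i^2)\big)$ is a martingale. Summing over labels and using (10) gives
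$$\mathbb E_QZ^2\le Je^K\le e^{2K}.\tag{11}$$

**Step 2: The other factors have a small posterior mean.** Let $\psi=u_2\otimes\dots\otimes u_p$ and $\mu=\mathbb E[\psi\mid u_1,\mathcal H]$. Put $S=\langle\mu/\|\mu\|,\psi\rangle$, with $S=0$ if $\mu=0$. Jensen's inequality gives $\mathbb E\|\mu\|^2\le\mathbb ES^2$.

Under $Q$, the tensor $\psi$ is independent of $\mu$. So (F3) gives $\|S\|_{L^{4K}(Q)}^2\le(4K/b)^{p-1}=1/\tau$. Apply Hölder's inequality with exponents $2K/(2K-1)$ and $2K$, and interpolate between $\mathbb E_QZ=1$ and (11). This yields
$$\mathbb E\|\mu\|^2\le\mathbb E_Q[ZS^2]\le(\mathbb E_QZ^2)^{1/(2K)}\,\|S\|_{L^{4K}(Q)}^2\le3/\tau.\tag{12}$$

**Step 3: Little is learned about one factor.** Let $\mathcal J_i$ be generated by $u_1$, the answers before $i$, and the outcomes of the checks (9) made before answer $i$. Given $\mathcal J_i$, the variable $e_i$ is a mixture of the laws $N(h_i,1)$.

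Its KL divergence from $N(0,1)$ is at most its $\chi^2$ divergence. The latter equals $\mathbb E[\exp(h_ih_i')\mid\mathcal J_i]-1$, where $h_i'$ is a conditionally independent copy of $h_i$. Since $|h_ih_i'|\le1$, this is at most
$$\mathbb E[h_i\mid\mathcal J_i]^2+\mathbb E[h_i^2\mid\mathcal J_i]^2.$$

The vector $w_i$ is $\mathcal J_i$-measurable, and $\mathcal J_i\subseteq\sigma(u_1,\mathcal H)$. By Jensen's inequality, (10) and (12),
$$\sum_i\mathbb E\big[\mathbb E[h_i\mid\mathcal J_i]^2\big]\le\mathbb E\sum_i\langle w_i,u_1\otimes\mu\rangle^2\le\tau\,\mathbb E\|\mu\|^2\le3.$$
By (10), the expectations of the second terms sum to at most one.

The density of $\mathcal H$ given $u_1$ is a product of the conditional densities of the answers and the conditional probabilities of the check outcomes. These probabilities are at most one. Hence the KL divergence between the true and reference laws of $(u_1,\mathcal H)$ is at most $\log J+4$.

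**Step 4: Stopping is unlikely.** Let $E$ be the event that the label is $(t,1)$ for some $t$ and that (9) holds for this $t$ with $j=1$. Under $Q$, the vector $u_1$ is independent of $\mathcal H$. Hoeffding's inequality gives $Q(E)\le2e^{-\Lambda/2}$.

Apply (F4), and repeat Steps 2–4 for the other slots. The probability of a stop is at most
$$\frac{p(\log J+5)}{\Lambda/2-1},$$
which is at most $0.01$ when $C_0$ is large. ∎

### C.3 Reducing the prior to a small family

Return to the original interaction, without stopping. For a transcript $\mathsf t=((a_t,y_t)_{t\le n},\hat a)$, define
$$\ell(F,\mathsf t)=\frac{\exp\big(-\sum_t(y_t-F[a_t])^2/(2\nu^2)\big)}{\mathbb E_{F'\sim\Pi}\exp\big(-\sum_t(y_t-F'[a_t])^2/(2\nu^2)\big)}.$$
For every deterministic algorithm, this is the density of the transcript law given $F$ with respect to its marginal law under $\Pi$. The function $\ell$ itself does not depend on the algorithm.

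Given $u$ and the past, each answer has variance at most $\nu^2+1/\tau$. The chain rule for mutual information gives
$$\mathbb E\log\ell\le H(u)+I(G;\mathsf t\mid u)\le d+\frac n{2\tau\nu^2}\le d+4^{p-1}bz^p.$$
The negative part of $\log\ell$ has mean at most $\mathbb E\ell^{-1}\le1$. By Markov's inequality, $\Pr(\ell>\ell_0)\le0.01$, where
$$\log\ell_0=100\,(1+d+4^{p-1}bz^p).$$

Now consider the sets
$$\{F\in\mathcal G:\ F[\hat a]\le2\kappa,\ \ell(F,\mathsf t)>v\},$$
indexed by all transcripts $\mathsf t$ and all $v>0$. Each is cut out of the fixed set $\mathcal G$ by one linear and one quadratic inequality in the $b^p$ entries of $F$. These sets have VC dimension $O(d^{2p})$.

By (F5), there is a multiset of $N=O(\ell_0^2d^{2p})$ forms whose empirical law $\hat\Pi$ agrees with $\Pi$ on all these sets within $0.01/\ell_0$. Integrating over $0<v<\ell_0$ shows that, for every transcript,
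$$\mathbb E_{\hat\Pi}\big[\ell\,\mathbf 1_{\rm failure}\big]\ge\mathbb E_\Pi\big[\min\{\ell,\ell_0\}\,\mathbf 1_{\rm failure}\big]-0.01.$$

Integrate this against the marginal transcript law, under $\Pi$, of any deterministic algorithm. By Lemma C.1, its failure probability under $\hat\Pi$ is at least $0.98-0.01-0.01>0.9$. Averaging over random seeds extends this to randomized algorithms.

Let $\mathcal F$ consist of the rewards $a\mapsto\lambda F[a]$, where $F$ ranges over the points of the multiset that lie in $\mathcal G$. Every algorithm fails on some member of $\mathcal F$ with probability at least $0.9$. This family is a variety of dimension zero and degree at most $N$. Its size is at most
$$\log N\le C'dz^p=C'm/C_1,$$
where $C'$ does not depend on $C_1$. Taking $C_1\ge C'$ completes the proof. ∎

**Remark C.2.** The hard family can be placed inside a polynomially parametrized one. Index its members by $\{0,1\}^{\lceil\log_2N\rceil}$ and interpolate multilinearly over the cube. The resulting family has $O(m)$ real parameters and size $O(m\log m)$ by Example 2.2, and the same lower bound applies to it.
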